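# Design-Based Finite-Sample Inference from Deletions Alone: An Empirical Chernoff Bound for Estimators with Bounded Swap Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite-sample error bounds for a general estimator in a completely randomized experiment depend on outcomes that were never observed. We show that the variance term in such bounds can be obtained from the observed data. Delete a random fraction of each arm, recompute the estimator, and apply Chernoff's method to the recomputed values at an explicitly adjusted level. This gives a finite-sample confidence bound for the design mean of the recomputed estimator, provided that swapping two units changes the estimator by at most a known $R$. No linear approximation or second-order smoothness is needed. For a fixed deletion fraction, the bound matches the best oracle Chernoff bound up to a constant factor, an iterated logarithm, and an additive term proportional to $R$. We also show that a black-box method must delete order $\sqrt n$ units to improve on the worst-case rate. When outcomes lie in a known range, an observable envelope replaces the assumption on $R$. This yields data-driven intervals for the average treatment effect from bias-corrected ridge adjustment with arbitrary covariates, and from the bias-corrected minimum-norm interpolator when the centered covariates have rank $n-1$. The main tool is a reverse hypercontractive inequality for sampling without replacement.

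## 1 INTRODUCTION

In the design-based analysis of an experiment, potential outcomes are fixed and an estimator is a function of the random treatment set. For the difference in means this function is linear. For regression adjustment with many covariates it is not, and most guarantees are asymptotic (Lin, 2013; Lei and Ding, 2021; Lu et al., 2023).

Song (2025a) proposed a finite-sample theory for arbitrary set functions. It reveals the treated units one at a time and applies Freedman's inequality to the resulting martingale. The fluctuation radius at level $\delta$ has the form $\sqrt{2V^\star\log(2/\delta)}+R^\star\log(2/\delta)/3$, where $V^\star$ and $R^\star$ aggregate the effects of swapping two units. A swap consists of a deletion, which is observable, and an insertion, which is counterfactual. The radius is therefore available only to an oracle. That paper names as its first open problem the construction of data-driven surrogates with finite-sample guarantees.

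Some prior information about range is unavoidable, since a single unseen outcome can move the target arbitrarily far (cf. Bahadur and Savage, 1956). The substantive question concerns the leading variance term. Can it be learned from one experiment, with exponential tail guarantees, without knowing the structure of the estimator? We show that it can.

Suppose both arms have even size at least six. Let $g$ be the estimator computed from a random half of each arm, let $\theta=\mathbb Eg$, and suppose that one swap changes $g$ by at most $R$. Then for any fixed $0<\lambda\le 1/(5R)$, with probability at least $1-\delta$,

$$
\theta\ \le\ \frac1\lambda\log\mathbb E\big[e^{\lambda g}\mid\text{observed data}\big]+\frac{1+4\lambda R}{1-4\lambda R}\cdot\frac{\log(1/\delta)}{\lambda}.
$$

**Contributions.**

1. *Reverse hypercontractivity for subsampling* (Theorem 2). We bound a negative moment of the subsampling moment generating function, for any deletion fraction. The exponent is optimal as $\lambda R\to0$, at every sample size.
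2. *Data-driven bounds of near-oracle size* (Theorem 3). The resulting confidence bound competes with the Chernoff bound of an oracle who knows all potential outcomes. In regular problems, a suitable fixed $\lambda$ gives the Gaussian Chernoff constant (Corollary 4).
3. *A threshold at $\sqrt n$ deletions* (Proposition 5). Leave-one-out information cannot support such a result for general estimators. In balanced designs, a black-box rule can beat the worst-case rate exactly when it deletes many more than $\sqrt n$ units.
4. *Regression adjustment with many covariates* (Theorem 7). For bounded outcomes, we give closed-form observable insertion envelopes for ridge adjustment and for the full-rank interpolator. Their cost is nearly of order $1/n$ for well-conditioned, rotation-invariant covariates, including Gaussian covariates with $p\ge2n$.

**Related Work.** Sandoval et al. (2026) and Freidling (2026) construct nonasymptotic design-based intervals from particular estimators. Closest in generality is the Neyman jackknife of Park and Wager (2026). It applies to any estimator and gives a variance estimate that is conservative in expectation. Our constant $\varrho$ is the spectral gap in their Proposition 7. An inequality in expectation does not give coverage, because the variance estimate may be small exactly when the error is large. Theorem 2 controls the two jointly.

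Subsampling intervals go back to Hartigan (1969), whose exact result uses symmetry. The general theory of the delete-$d$ jackknife and of subsampling is asymptotic (Shao and Wu, 1989; Politis and Romano, 1994). The scale $d\approx\sqrt n$ already appears in Shao and Wu's treatment of quantiles.

For independent data, Maurer and Pontil (2018) prove an empirical Bernstein inequality for functions whose first and second differences are both bounded. Kuzborskij and Szepesvári (2019) allow general functions, but their variance term involves the unknown distribution. Theorem 8 needs first differences only and is fully empirical.

Reverse hypercontractivity is due to Borell (1982); see also Mossel et al. (2013), and Nair and Wang (2017) for the erasure channel. We use its entropy formulation (Beigi and Nair, 2016) and the Lipschitz extension of McShane (1934). To our knowledge, the inequality for sampling without replacement and its use for subsampling inference are new.

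**Organization.** Section 2 fixes the setting. Section 3 develops the key inequality, and Section 4 gives its statistical consequences. Appendix A treats other designs and computation. Appendices B and C contain the proofs.

## 2 SETUP AND BACKGROUND

**Notation.** Write $[n]=\{1,\dots,n\}$, $x_+=\max(x,0)$, and $\mathbf 1$ for a vector of ones. The oscillation of a vector is its largest entry minus its smallest. Relative entropy is denoted $\mathrm{KL}$.

### 2.1 Experiments and Subsamples

Unit $i\in[n]$ has fixed potential outcomes $y_i^{(1)},y_i^{(0)}$ and covariates $x_i\in\mathbb R^p$. The average treatment effect is $\tau=n^{-1}\sum_i(y_i^{(1)}-y_i^{(0)})$. The assignment $\mathcal S=(\mathcal S_1,\mathcal S_0)$ is a uniformly random partition of $[n]$ into arms of sizes $n_1,n_0$. We observe $y_i^{(\alpha)}$ for $i\in\mathcal S_\alpha$.

Fix a deletion fraction $\varepsilon\in(0,1)$ and put $d_\alpha=\lceil\varepsilon n_\alpha\rceil$. **We assume throughout that $3\le d_\alpha<n_\alpha$.** Delete $d_\alpha$ uniformly chosen units from each arm, independently, and call the remainder $\mathcal A=(\mathcal A_1,\mathcal A_0)$. Set

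$$
a_\alpha=n_\alpha-d_\alpha,\qquad
\varrho=\frac{1/n_1+1/n_0}{1/d_1+1/d_0}\in[\varepsilon,1).
$$

If no rounding occurs, then $\varrho=\varepsilon$.

An estimator applied to the subsample defines a real function $g(\mathcal A)$. Our target is its design mean

$$\theta=\mathbb E\,g(\mathcal A),$$

which equals $\tau$ when the estimator is unbiased. The natural point estimate is $\bar g=\mathbb E[g(\mathcal A)\mid\mathcal S]$.

A function $h(\mathcal A)$ is *observable* if it depends on outcomes only through $y_i^{(\alpha)}$, $i\in\mathcal A_\alpha$. In that case

$$
F_\lambda[h]=\mathbb E\big[e^{\lambda h(\mathcal A)}\mid\mathcal S\big]
$$

is a function of the observed data.

### 2.2 Swap Sensitivity and the Oracle Benchmark

A subsample labels each unit as treated, control or absent. Let $\mathcal A^{(i\leftrightarrow j)}$ exchange the labels of $i$ and $j$.

**Definition 2.1.** The function $g$ has *swap sensitivity at most $R$* if $|g(\mathcal A^{(i\leftrightarrow j)})-g(\mathcal A)|\le R$ for all $\mathcal A,i,j$.

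Here $R>0$ is a nonrandom constant. For the difference in means with outcomes in $[-B,B]$, one may take $R=2B(1/a_1+1/a_0)$.

For a random variable $W$, define its *Chernoff radius*

$$
\mathcal C(W;x)=\inf_{\lambda>0}\frac{\log\mathbb Ee^{\lambda W}+x}{\lambda}.
$$

This is the best upper deviation bound at level $e^{-x}$ that the exponential Markov inequality can give. It is concave in $x$, and subadditive in $W$ by Hölder's inequality.

**Gaps and Motivation.** Swap sensitivity alone gives a radius of order $R\sqrt{nx}$, which ignores any variance reduction from covariates. The radius $\mathcal C(g-\theta;x)$ captures that reduction but depends on all potential outcomes. Its plug-in version uses $F_\lambda[g]$, which is unbiased for $\mathbb Ee^{\lambda g}$. Markov's inequality shows that $F_\lambda[g]$ is rarely too large. Validity requires the opposite: that it is rarely too small.

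## 3 FINITE-SAMPLE ANALYSIS OF SUBSAMPLING

### 3.1 The Exposure Martingale

Reveal the units $J_1,\dots,J_T$ of $\mathcal A$ one at a time, where $T=a_1+a_0$. At step $t$, the unit $J_t$ is drawn uniformly from the unrevealed part $\mathcal B_t$ of a prescribed arm. Let $\mathcal F_t=\sigma(J_1,\dots,J_t)$.

Given $\mathcal F_{t-1}$, the set $\mathcal B_t$ is a uniform subset, of known size $m_t$, of the pool of $N_t=n-t+1$ unrevealed units. Hence $J_t$ is uniform on that pool. Following Song (2025a), write

$$
D_t=\mathbb E[g\mid\mathcal F_t]-\mathbb E[g\mid\mathcal F_{t-1}]=\zeta_t(J_t),
$$

where $\zeta_t$ is $\mathcal F_{t-1}$-measurable and sums to zero over the pool. Transposing $j$ and $j'$ maps the conditional law of $\mathcal A$ given $J_t=j$ to its law given $J_t=j'$. So $\zeta_t$ has oscillation at most $R$ whenever $g$ has swap sensitivity at most $R$.

### 3.2 A Negative-Moment Inequality

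The design mean averages $\zeta_t$ over the whole pool, whereas a subsample can draw only from $\mathcal B_t$. The next result shows that exponential averaging over $\mathcal B_t$ compensates for this restriction.

**Proposition 1.** Let $\mathcal B$ be a uniform $m$-subset of $[N]$, with $2\le m<N$. Let $c\in\mathbb R^N$ have sum zero and oscillation at most $\log(1+\beta)$. If

$$
\kappa=\frac{N-m}{m(N-1)}+\frac\beta m<1,
$$

then

$$
\mathbb E\Big[\Big(\frac1m\sum_{i\in\mathcal B}e^{c_i}\Big)^{-(1-\kappa)/\kappa}\Big]\le1 .
$$

To accumulate this bound along the martingale, define for $0<\lambda\le1/(5R)$

$$
\varrho_\lambda=\varrho\,(1-4\lambda R),\qquad q_\lambda=\frac{\varrho_\lambda}{1-\varrho_\lambda}.
$$

**Theorem 2 (Reverse hypercontractivity).** If $g$ has swap sensitivity at most $R$ and $0<\lambda\le1/(5R)$, then

$$
\mathbb E\bigg[\Big(\frac{e^{\lambda\theta}}{F_\lambda[g]}\Big)^{q_\lambda}\bigg]\le1. \tag{1}
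$$

The proofs are in Appendix B. The increments $\zeta_t$ involve counterfactual outcomes, but they appear only in the proof.

*Remark 3.1.* A restriction on sensitivity is necessary. The function $g=R\cdot\mathbb I\{1\in\mathcal A_1\}$ has $\theta=Ra_1/n$. Yet it vanishes on every subsample when unit 1 is a control.

## 4 MAIN RESULTS

### 4.1 Data-Driven Confidence Bounds

Many estimators are stable on typical subsamples and unstable on a few. To cover them, let $\operatorname{dist}(\mathcal A,\mathcal A')$ be half the number of units whose labels differ. Call $h$ an *$R$-envelope* of $g$ if

$$
g(\mathcal A')\le h(\mathcal A)+R\operatorname{dist}(\mathcal A,\mathcal A')\qquad\text{for all }\mathcal A,\mathcal A'.
$$

Define

$$
U_\lambda[h;L]=\frac{\log F_\lambda[h]+L/q_\lambda}{\lambda}.
$$

To choose $\lambda$ from the data, take $\lambda_k=2^{-k}/(8R)$ for $0\le k\le\lceil\log_2n\rceil$, and set

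$$
L_n=\log\frac{1+\lceil\log_2n\rceil}{\delta},\qquad
\widehat U[h]=\min_kU_{\lambda_k}[h;L_n].
$$

**Theorem 3 (Empirical Chernoff bound).** Let $\delta\in(0,1)$. Suppose that either $h=g$ has swap sensitivity at most $R$, or $g$ is arbitrary and $h$ is an $R$-envelope of $g$.

(a) For each fixed $0<\lambda\le1/(5R)$,
$$\Pr\big(\theta\le U_\lambda[h;\log(1/\delta)]\big)\ge1-\delta .$$
Moreover, $\Pr(\theta\le\widehat U[h])\ge1-\delta$.

(b) Let $\mathcal C^\star=\mathcal C(h-\theta;\,2L_n/\varrho)$. Suppose $\mathcal C^\star\le nR$, which is automatic in the first case. Then, with probability at least $1-\delta$,
$$
\widehat U[h]-\theta\ \le\ \mathcal C^\star+\frac{16RL_n}{\varrho}.
$$

Applying the theorem to $-g$ gives a lower bound, and hence a two-sided interval.

For comparison with the oracle theory, take $h=g$ and suppose that $\sum_t\operatorname{Var}(D_t\mid\mathcal F_{t-1})\le V$ surely. The exponential bound behind Freedman's (1975) inequality gives $\mathcal C(g-\theta;x)\le\sqrt{2Vx}+Rx/3$. So with probability at least $1-2\delta$,

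$$
0\ \le\ \widehat U[g]-\theta\ \le\ 2\sqrt{VL_n/\varrho}+17RL_n/\varrho .
$$

The analyst attains this without knowing $V$.

*Remark 4.1 (Estimators without a sensitivity bound).* Suppose outcomes lie in a known range on which the estimator is bounded. Then an observable $R$-envelope exists for every $R>0$. Take the supremum of $g(\mathcal A')-R\operatorname{dist}(\mathcal A,\mathcal A')$ over all $\mathcal A'$ and all outcome tables in that range that agree with the data on $\mathcal A$. Thus Theorem 3(a) covers every such estimator, including ordinary least squares adjustment at any $p$, with $R$ a tuning constant fixed in advance. This general envelope may be large or expensive to compute.

In regular problems the constant factor can be removed.

**Corollary 4 (Gaussian constant).** Let $n_1,n_0\to\infty$ with $\varepsilon,\delta$ fixed, and let $g$ have swap sensitivity at most $R=O(1/n)$. Suppose the conditional law of $\sqrt n(g-\bar g)$ given $\mathcal S$ converges in probability to $\mathcal N\big(0,\sigma^2\varepsilon/(1-\varepsilon)\big)$, where $\sigma>0$. Put $L=\log(1/\delta)$ and $\lambda=(1-\varepsilon)\sqrt{2nL}/(\varepsilon\sigma_0)$ for a fixed guess $\sigma_0>0$. Then, in probability,

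$$
\sqrt n\,\big(U_\lambda[g;L]-\bar g\big)\ \to\ \frac12\Big(\frac{\sigma}{\sigma_0}+\frac{\sigma_0}{\sigma}\Big)\,\sigma\sqrt{2L}.
$$

For the difference in means, $\bar g$ is the full-sample estimator and $\sigma^2$ is the limit of $n$ times Neyman's variance estimate. Validity does not depend on the guess $\sigma_0$ or on the normal limit.

### 4.2 Sharpness

Call a confidence rule *black-box* if its output depends only on $R$, on $\mathcal S$, and on the values of $g$ at subsamples of $\mathcal S$.

**Proposition 5.**

(a) For every $q>\varrho/(1-\varrho)$, there is a linear $g$ for which (1), with $q$ in place of $q_\lambda$, fails for all sufficiently small $\lambda>0$.

(b) Let $4\mid n$, $n_1=n_0$ and $\delta<1/4$. Here any deletion numbers $d_1,d_0\ge0$ are allowed. Suppose a black-box rule $U$ satisfies $\Pr(\theta\le U)\ge1-\delta$ for every $g$ of swap sensitivity at most $R$. Then for $g\equiv0$,
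$$
\Pr\big(U\ge R(\sqrt n/28-d_1)\big)>1/2 .
$$

With $o(\sqrt n)$ deletions, a valid rule must therefore report the worst-case order $R\sqrt n$ even for a constant estimator. In contrast, taking $\lambda=1/(8R)$ gives $U_\lambda[0;L]\le16RL/\varepsilon$, which is $o(R\sqrt n)$ once $\varepsilon n/\sqrt n\to\infty$. The proof also shows that $O(\sqrt n)$ deletions are not enough.

### 4.3 Insertion Envelopes for Regression Adjustment

Assume $|y_i^{(\alpha)}|\le B$ for a known $B>0$. Let $X\in\mathbb R^{n\times p}$ have centered columns, and put

$$
K=XX^\top+\ell\,(I-\mathbf 1\mathbf 1^\top/n),\qquad\ell\ge0 .
$$

Assume that **either $\ell>0$ or $\operatorname{rank}X=n-1$**. Rescale $K$ so that its extreme eigenvalues on $\mathbf 1^\perp$ are $1$ and $\chi$.

For one arm, with retained set $\mathcal E$ and outcome vector $y$, let $Q=(K_{\mathcal E\mathcal E})^{-1}$ and define

$$
w=\frac{Q\mathbf 1}{\mathbf 1^\top Q\mathbf 1},\qquad
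\hat\mu(\mathcal E)=w^\top y_{\mathcal E},\qquad
z=Q\big(y_{\mathcal E}-\hat\mu(\mathcal E)\mathbf 1\big).
$$

For $\ell>0$, $\hat\mu$ is the unpenalized intercept of ridge regression. For $\ell=0$, it is the minimum-norm least squares intercept, in the ratio form of Song (2025a).

Extend $w$ and $z$ by zero to $\mathbb R^n$. Set $v=Kw-(w^\top Kw)\mathbf 1$ and $\hat y=\hat\mu(\mathcal E)\mathbf 1+Kz$. Define the observable scores

$$
s_i(\mathcal E)=
\begin{cases}
9\chi\Big(nBw_i^2+\dfrac{z_i^2}{nB}\Big),&i\in\mathcal E,\\[2ex]
nBv_i^2+\dfrac{(B+|\hat y_i|)^2}{nB},&i\notin\mathcal E.
\end{cases}
$$

**Proposition 6.** For all $\mathcal E,\mathcal E'\subset[n]$ of the same size $a$, with $1\le a<n$,
$$
|\hat\mu(\mathcal E')-\hat\mu(\mathcal E)|\le\sum_{i\in\mathcal E\triangle\mathcal E'}s_i(\mathcal E).
$$

The design bias is linear in the outcomes. Its coefficients
$$b^{(\alpha)}=\mathbb E\,w(\mathcal A_\alpha)-\mathbf 1/n$$
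depend only on the covariates and the design. Subtracting a sample analog, as Song (2025b) does for each term of a series expansion, gives the exactly unbiased estimator

$$
g(\mathcal A)=g_1(\mathcal A_1)-g_0(\mathcal A_0),\qquad
g_\alpha(\mathcal E)=\hat\mu_\alpha(\mathcal E)-\frac n{a_\alpha}\sum_{i\in\mathcal E}b_i^{(\alpha)}y_i^{(\alpha)} .
$$

Define the observable excess sensitivity

$$
\Xi(\mathcal A)=\sum_{i=1}^n\bigg(\sum_{\alpha\in\{0,1\}}\Big[s_i^{(\alpha)}(\mathcal A_\alpha)+\frac{nB}{a_\alpha}|b_i^{(\alpha)}|\Big]-\frac R2\bigg)_+ .
$$

**Theorem 7 (Intervals for the average treatment effect).** Under the assumptions of this subsection, let $U_+=\widehat U[g+\Xi]$ and $U_-=-\widehat U[-g+\Xi]$.

(a) For every fixed $R>0$, $\ \Pr(U_-\le\tau\le U_+)\ge1-2\delta$.

(b) Fix $\varepsilon,\delta,\eta\in(0,1)$ and $c_0,\chi_0>0$, and suppose $n_1,n_0\ge c_0n$. Let the outcomes be fixed. Let $K$ be random, with $\chi\le\chi_0$ and a law invariant under conjugation by orthogonal matrices that fix $\mathbf 1$. There are constants $C_0,C$, depending only on the fixed parameters, such that the following holds for $R=C_0B\log n/n$ and all large $n$. For a set of $K$ of probability at least $1-\eta$, and for each sign,
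$$
\Pr\Big(\pm(U_\pm-\tau)\le\mathcal C\big(\pm(g-\tau);\,2L_n/\varrho\big)+\frac{CBL_n\log n}{n}\ \Big|\ K\Big)\ge1-\delta .
$$
On the same set, both Chernoff radii, computed given $K$, are at most $CB\sqrt{L_n/n}$.

Part (a) uses randomization alone. Part (b) shows that the interval is informative when $p>n$. It applies to the interpolator with centered standard Gaussian covariates and $p\ge2n$, conditionally on $\chi\le40$. That event has probability tending to one by the usual Gaussian singular value bounds.

## 5 CONCLUSION

For estimators with bounded swap sensitivity, or with an observable envelope, the oracle variance term in a design-based concentration bound can be replaced by a function of the observed data. The required information lies in large deletions, and single deletions do not suffice in general.

Several limitations remain. The general target is the design mean at the reduced sample sizes, so inference on $\tau$ needs an unbiased or bias-corrected estimator. The Chernoff constant is wider than the Wald constant, by a factor of about $1.39$ for a two-sided 95% interval. The closed-form envelope excludes unpenalized least squares with $\operatorname{rank}X<n-1$. Monte Carlo evaluation can be costly outside the regime of Appendix A.2. Finally, we have not treated rerandomization or assessed the constants numerically.

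## References

Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27.

Beigi, S. and Nair, C. (2016). Equivalent characterization of reverse Brascamp–Lieb-type inequalities using information measures. *ISIT*.

Borell, C. (1982). Positivity improving operators and hypercontractivity. *Math. Z.* 180.

Freedman, D. A. (1975). On tail probabilities for martingales. *Ann. Probab.* 3.

Freidling, T. (2026). Randomization inference with concentration inequalities. arXiv:2609.18586.

Hartigan, J. A. (1969). Using subsample values as typical values. *JASA* 64.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA* 58.

Kuzborskij, I. and Szepesvári, C. (2019). Efron–Stein PAC-Bayesian inequalities. arXiv:1909.01931.

Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. *Biometrika* 108.

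Lin, W. (2013). Agnostic notes on regression adjustments to experimental data. *Ann. Appl. Stat.* 7.

Lu, X., Yang, F. and Wang, Y. (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.

Maurer, A. and Pontil, M. (2018). Empirical bounds for functions with weak interactions. *COLT*.

McShane, E. J. (1934). Extension of range of functions. *Bull. Amer. Math. Soc.* 40.

Mossel, E., Oleszkiewicz, K. and Sen, A. (2013). On reverse hypercontractivity. *Geom. Funct. Anal.* 23.

Nair, C. and Wang, Y. N. (2017). Reverse hypercontractivity region for the binary erasure channel. *ISIT*.

Park, B. and Wager, S. (2026). Neyman jackknife: Design-based variance estimation for causal inference under interference. arXiv:2604.24017.

Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. *Ann. Statist.* 22.

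Sandoval, R. J., Balakrishnan, S., Feller, A., Jordan, M. I. and Waudby-Smith, I. (2026). On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744.

Shao, J. and Wu, C. F. J. (1989). A general theory for jackknife variance estimation. *Ann. Statist.* 17.

Song, D. (2025a). Design-based finite-sample analysis for regression adjustment. arXiv:2511.15161.

Song, D. (2025b). Neumann-series corrections for regression adjustment in randomized experiments. arXiv:2511.08539.

## A ADDITIONAL DISCUSSION

### A.1 Stratified Designs and Independent Observations

**Theorem 8.**

(a) Suppose strata are completely randomized and subsampled independently, each as in Section 2.1. If $g$ has sensitivity at most $R$ to swaps within strata and $0<\lambda\le1/(5R)$, then (1) holds with $\varrho=\varepsilon$.

(b) Let $Z_1,\dots,Z_n$ be independent. Replace each by a symbol $*$ independently with probability $\varepsilon$. Let $g$ be a bounded measurable function of the result, and suppose that replacing a $*$ by any value increases $g$ by at most $R\ge0$. Then for every $\lambda>0$, inequality (1) holds with $F_\lambda[g]=\mathbb E[e^{\lambda g}\mid Z_1,\dots,Z_n]$ and exponent $q=\varepsilon e^{-\lambda R}/(1-\varepsilon)$.

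Part (b) covers Bernoulli designs, matched pairs and independent sampling. Confidence bounds follow from Markov's inequality.

*Proof.* Consider one coordinate in (b). Put $c=\lambda(g(Z_1)-g(*))\le\lambda R$ and $f(x)=(\varepsilon+(1-\varepsilon)e^x)^{-q}$. The sign of $f''(x)$ is that of $q(1-\varepsilon)e^x-\varepsilon$, so $f$ is concave on $(-\infty,\lambda R]$. Its tangent at zero gives

$$
\mathbb Ef(c)\le1-q(1-\varepsilon)\mathbb Ec\le e^{-q(1-\varepsilon)\mathbb Ec},
$$

which is (1). For one stratum in (a), use Theorem 2. The exponent can be lowered by Jensen's inequality.

It remains to combine two independent blocks, with data $\mathcal S^1,\mathcal S^2$ and subsamples $\mathcal A^1,\mathcal A^2$. For fixed $\mathcal S^1$, define

$$
\tilde g(\mathcal A^2)=\lambda^{-1}\log\mathbb E_{\mathcal A^1}\big[e^{\lambda g(\mathcal A^1,\mathcal A^2)}\mid\mathcal S^1\big],\qquad
g^\circ(\mathcal A^1)=\mathbb E_{\mathcal A^2}\,g(\mathcal A^1,\mathcal A^2).
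$$

Both inherit the sensitivity condition. The inequality for the second block, followed by convexity of log-sum-exp, gives

$$
\mathbb E\big[F_\lambda[g]^{-q}\mid\mathcal S^1\big]\le e^{-q\lambda\mathbb E_{\mathcal A^2}\tilde g}\le F_\lambda[g^\circ]^{-q}.
$$

Now apply the inequality for the first block, and induct on the number of blocks. ∎

### A.2 Monte Carlo Evaluation

Let $g$ have swap sensitivity at most $R$, and put $d=d_1+d_0$. Given $\mathcal S$, reveal the deleted units one at a time. Each martingale increment has oscillation at most $R$, so Hoeffding's lemma gives

$$
\mathbb E\big[e^{s(g-\bar g)}\mid\mathcal S\big]\le e^{s^2R^2d/8}\qquad(s\in\mathbb R). \tag{2}
$$

Let $\widehat F$ average $e^{\lambda g}$ over $M$ independent subsamples. Since $F_\lambda[g]\ge e^{\lambda\bar g}$, the lower-tail inequality for nonnegative variables gives, for $0<t<1$,

$$
\Pr\big(\widehat F\le(1-t)F_\lambda[g]\mid\mathcal S\big)\le\exp\big(-\tfrac12Mt^2e^{-\lambda^2R^2d/2}\big).
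$$

One may therefore use $\widehat F/(1-t)$ and add this probability to $\delta$. When $R=O(1/n)$ and $\lambda=O(\sqrt n)$, the required $M$ does not grow with $n$.

## B DEFERRED PROOFS FROM SECTION 3

### B.1 Proof of Proposition 1

Put $u=(1-\kappa)/\kappa$. For $s\in[0,1]$, let $x_i=e^{sc_i}$ and $Y=\sum_{i\in\mathcal B}x_i$. The function $\varphi(s)=\mathbb E(Y/m)^{-u}$ satisfies $\varphi(0)=1$ and

$$
\varphi'(s)=-um^u\sum_ic_ip_i,\qquad p_i=\mathbb E\big[\mathbb I\{i\in\mathcal B\}\,x_iY^{-u-1}\big].
$$

We show that $c_i\ge c_j$ implies $p_i\ge p_j$. Since $\sum_ic_i=0$, Chebyshev's sum inequality then gives $\varphi'\le0$, which proves the proposition.

Fix such a pair $i\ne j$. Let $Y_0$ be the sum of the $x$'s over a uniform $(m-2)$-subset of $[N]\setminus\{i,j\}$. Let $k$ be one further uniformly chosen unit from that set. Write

$$Y_1=Y_0+x_k,\qquad Y_2=Y_0+x_i+x_j .$$

The probability that $\mathcal B$ contains both $i$ and $j$ is $(m-1)/(N-m)$ times $\Pr(i\in\mathcal B,\,j\notin\mathcal B)$. Separating the cases where $\mathcal B$ contains both or exactly one of them,

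$$
\frac{p_i-p_j}{\Pr(i\in\mathcal B,\,j\notin\mathcal B)}
=\mathbb E\int_{x_j}^{x_i}\bigg[\frac{m-1}{N-m}\,Y_2^{-u-1}-(Y_1+x)^{-u-1}\Big(\frac{(u+1)x}{Y_1+x}-1\Big)\bigg]dx. \tag{3}
$$

Let $v=(u+1)/m$, so that $1/v=(N-m)/(N-1)+\beta$. Then $v\beta<1$, and

$$
v(1+\beta)-1=(1-v\beta)\,\frac{m-1}{N-m}.
$$

All the $x$'s lie between their minimum $x_{\min}$ and $(1+\beta)x_{\min}$, and $Y_1+x\ge mx_{\min}$. Hence

$$
\frac{(u+1)x}{Y_1+x}-1\le(1-v\beta)\,\frac{m-1}{N-m}.
$$

Also $Y_2-(Y_1+x)\le x_i-x_k\le\beta x_{\min}$, because $x\ge x_j$. Therefore

$$
(Y_1+x)^{-u-1}\le(1+\beta/m)^{u+1}\,Y_2^{-u-1}\le e^{v\beta}\,Y_2^{-u-1}.
$$

Since $(1-v\beta)e^{v\beta}\le1$, the integrand in (3) is nonnegative. ∎

### B.2 Proof of Theorem 2

**Step 1: The order of exposure.** Index the steps by pairs $(\alpha,k)$ with $d_\alpha\le k<n_\alpha$. Step $(\alpha,k)$ reveals a unit of arm $\alpha$ and leaves $k=m_t-1$ units of that arm unrevealed. Perform the steps in decreasing order of $k/d_\alpha$. Put

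$$
\gamma_t=\frac{N_t-m_t}{m_t(N_t-1)},\qquad\pi_t=\prod_{s>t}(1-\gamma_s).
$$

Let $m'=N_t-m_t$ be the number of unrevealed units in the other arm. Then

$$
1-\gamma_t=\frac{1/(k+1)+1/m'}{1/k+1/m'}.
$$

The product telescopes, giving $\pi_0=\varrho$ and

$$
\pi_t=\frac{1/k+1/m'}{1/d_\alpha+1/d_{1-\alpha}}\le\max\Big(\frac{d_\alpha}k,\frac{d_{1-\alpha}}{m'}\Big).
$$

If the other arm has already had a step, the ordering gives $m'/d_{1-\alpha}\ge k/d_\alpha$. Otherwise $m'=n_{1-\alpha}$. In that case $\varepsilon n_{1-\alpha}>d_{1-\alpha}-1\ge\frac23d_{1-\alpha}$ and $k/d_\alpha\le1/\varepsilon$, so $m'/d_{1-\alpha}\ge\frac23k/d_\alpha$. In both cases $\pi_t\le\frac32d_\alpha/k$. Consequently,

$$
\sum_{t=1}^T\frac{\pi_t}{m_t-1}\le\frac32\sum_\alpha\sum_{k\ge d_\alpha}\frac{d_\alpha}{k^2}\le\frac32\sum_\alpha\frac{d_\alpha}{d_\alpha-1/2}\le3.6. \tag{4}
$$

**Step 2: The exponents.** Let $\beta=e^{\lambda R}-1$. Since $\lambda R\le1/5$, we have $3.6\beta\le4\lambda R<1$. Define, backward in $t$,

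$$
r_T=1,\qquad\kappa_t=\gamma_t+\frac{\beta r_t}{m_t},\qquad r_{t-1}=(1-\kappa_t)\,r_t .
$$

Note that $m_t(1-\gamma_t)\ge m_t-1$. If $0<r_t\le\pi_t$, then $r_{t-1}\le\pi_{t-1}$ and

$$
\frac{r_{t-1}}{\pi_{t-1}}=\frac{r_t}{\pi_t}\Big(1-\frac{\beta r_t}{m_t(1-\gamma_t)}\Big)\ge\frac{r_t}{\pi_t}-\frac{\beta\pi_t}{m_t-1}.
$$

Backward induction and (4) show that all $r_t$ lie in $(0,1]$, that all $\kappa_t<1$, and that

$$
r_0\ge\varrho(1-3.6\beta)\ge\varrho_\lambda. \tag{5}
$$

Define

$$
G_t=\frac1{m_t}\sum_{j\in\mathcal B_t}e^{\lambda r_t\zeta_t(j)},\qquad u_t=\frac{1-\kappa_t}{\kappa_t}.
$$

By convexity, $e^{\lambda r_tR}\le1+\beta r_t$. Proposition 1, applied conditionally on $\mathcal F_{t-1}$, therefore gives

$$
\mathbb E\,G_t^{-u_t}\le1. \tag{6}
$$

**Step 3: A change of measure.** Let $P$ be the law of $(\mathcal S,J_1,\dots,J_T)$. Write $F=F_\lambda[g]$ and $q=q_\lambda$. Define a second law $P'$ as follows. Draw $\mathcal S$ with density $F^{-q}/\mathbb EF^{-q}$ relative to the design. Then draw each $J_t$ from $\mathcal B_t$ with probability proportional to $e^{\lambda r_t\zeta_t(j)}$.

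Let $H_t$ be the relative entropy of $P'$ with respect to $P$ on $(\mathcal S,J_1,\dots,J_t)$. The chain rule gives

$$
H_0=-q\,\mathbb E'\log F-\log\mathbb EF^{-q},\qquad
H_t-H_{t-1}=\lambda r_t\,\mathbb E'D_t-\mathbb E'\log G_t. \tag{7}
$$

We use the entropy inequality $\mathbb E'W\le\mathrm{KL}(P'\|P)+\log\mathbb Ee^W$. Since $G_t$ is a function of $(\mathcal S,J_1,\dots,J_{t-1})$, this and (6) give $-u_t\mathbb E'\log G_t\le H_{t-1}$. Because $1+1/u_t=r_t/r_{t-1}$, it follows from (7) that

$$
\frac{H_t}{r_t}-\frac{H_{t-1}}{r_{t-1}}\le\lambda\,\mathbb E'D_t .
$$

Summing over $t$ and using $\sum_tD_t=g-\theta$,

$$
H_T-H_0/r_0\le\lambda\,\mathbb E'g-\lambda\theta .
$$

The entropy inequality applied conditionally on $\mathcal S$ gives

$$
\lambda\,\mathbb E'g\le H_T-H_0+\mathbb E'\log F .
$$

Combine the last two displays, then use (5) and (7):

$$
\lambda\theta\le\mathbb E'\log F+\Big(\frac1{r_0}-1\Big)H_0\le\mathbb E'\log F+\frac{H_0}q=-\frac1q\log\mathbb EF^{-q}.
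$$

This is (1). ∎

## C DEFERRED PROOFS FROM SECTION 4

### C.1 Proof of Theorem 3 and Corollary 4

*Part (a).* Suppose first that $h=g$. The event $\theta>U_\lambda[g;L]$ is the event $(e^{\lambda\theta}/F_\lambda[g])^{q_\lambda}>e^L$. By (1), it has probability at most $e^{-L}$.

In the envelope case, let

$$\hat g(\mathcal A)=\max_{\mathcal A'}\{g(\mathcal A')-R\operatorname{dist}(\mathcal A,\mathcal A')\}.$$

Then $g\le\hat g\le h$. A swap moves distance at most one, so $\hat g$ has swap sensitivity at most $R$. With probability at least $1-e^{-L}$,

$$\theta\le\mathbb E\hat g\le U_\lambda[\hat g;L]\le U_\lambda[h;L].$$

A union bound over the grid proves the claim for $\widehat U$.

*Part (b).* Let $\psi(\lambda)=\log\mathbb Ee^{\lambda(h-\theta)}$. Then $\psi\ge0$, and $\psi(\lambda)/\lambda$ is nondecreasing. For any fixed grid point $\lambda$, Markov's inequality gives $\log F_\lambda[h]\le\lambda\theta+\psi(\lambda)+L_n$ with probability at least $1-\delta$. Since $1/\varrho_\lambda\le(1+8\lambda R)/\varrho$ on the grid, on that event

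$$
\widehat U[h]-\theta\le\frac{\psi(\lambda)}\lambda+\frac{L_n}{\varrho\lambda}+\frac{8RL_n}\varrho. \tag{8}
$$

Apply this at the nonrandom grid point that minimizes the right side. We compare that minimum with $(\psi(s)+2L_n/\varrho)/s$ for $s>0$.

- If $s$ is below the grid, the latter quantity exceeds $16nRL_n>nR$. Such $s$ do not affect the infimum $\mathcal C^\star$.
- If $s$ is within the range of the grid, a grid point in $(s/2,s]$ bounds (8) by $(\psi(s)+2L_n/\varrho)/s+8RL_n/\varrho$.
- If $s>\lambda_0$, the point $\lambda_0$ bounds (8) by $\psi(s)/s+16RL_n/\varrho$.

Taking the infimum over $s$ proves (b). When $h=g$ has swap sensitivity at most $R$, we have $\mathcal C^\star\le\max g-\theta\le TR\le nR$. ∎

*Corollary 4.* Write $\lambda=t\sqrt n$. By (2), $\sqrt n(g-\bar g)$ has uniformly bounded conditional exponential moments of every fixed order. Its conditional moment generating function therefore converges in probability to the Gaussian one. Also $q_\lambda\to\varepsilon/(1-\varepsilon)$. Hence

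$$
\sqrt n\,(U_\lambda[g;L]-\bar g)\to\frac{t\varepsilon\sigma^2}{2(1-\varepsilon)}+\frac{(1-\varepsilon)L}{\varepsilon t}.
$$

Substituting the stated value of $t$ gives the result. ∎

### C.2 Proof of Proposition 5

*Part (a).* Take $y\ne0$ with sum zero, and put $W=\sum_{i\in\mathcal S_1}y_i$. Let

$$
g=\mathbb E[W\mid\mathcal A]=\frac{d_0\sum_{i\in\mathcal A_1}y_i-d_1\sum_{i\in\mathcal A_0}y_i}{d_1+d_0}.
$$

Then $\theta=0$ and $\bar g=(1-\varrho)W$. Moreover $\mathbb Eg^2=\mathbb EgW=(1-\varrho)\mathbb EW^2$, so $\mathbb E\operatorname{Var}(g\mid\mathcal S)=\varrho(1-\varrho)\mathbb EW^2$. Expanding at $\lambda=0$,

$$
\mathbb EF_\lambda[g]^{-q}=1+\tfrac12q\lambda^2(1-\varrho)\big[q(1-\varrho)-\varrho\big]\mathbb EW^2+O(\lambda^3).
$$

This exceeds one for small $\lambda$.

*Part (b).* Let $U_0(\mathcal S)$ be the output of the rule when every value it sees is zero. Suppose $\Pr(U_0<u)\ge1/2$ for some $u$. Split $[n]$ into two equal halves. At least one half contains at most $n/4$ treated units. So for one fixed half $\mathcal H$, the event

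$$\{U_0<u\}\cap\{|\mathcal S_1\cap\mathcal H|\le n/4\}$$

has probability at least $1/4>\delta$.

Take $g(\mathcal A)=R\,(|\mathcal A_1\cap\mathcal H|-n/4)_+$. It has swap sensitivity at most $R$, and on that event it vanishes on every subsample. Validity therefore forces

$$
u>\theta\ge R\,\mathbb E(W-d_1)_+,\qquad W=|\mathcal S_1\cap\mathcal H|-n/4 .
$$

Thus $\Pr\big(U_0\ge R\,\mathbb E(W-d_1)_+\big)>1/2$.

The variable $W$ is symmetric with $\mathbb EW^2\ge n/16$. Comparison with sampling with replacement (Hoeffding, 1963, Theorem 4) gives $\mathbb EW^4\le3(n/8)^2$. By Hölder's inequality,

$$
\mathbb EW_+=\tfrac12\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{2(\mathbb EW^4)^{1/2}}\ge\frac{\sqrt n}{28},
$$

which proves (b). If $d_1=O(\sqrt n)$, the hypergeometric central limit theorem shows that $\mathbb E(W-d_1)_+$ is still at least a constant multiple of $\sqrt n$. ∎

### C.3 Proof of Proposition 6

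Primes denote quantities computed from $\mathcal E'$. Put

$$\mathcal D=\mathcal E\setminus\mathcal E',\qquad\mathcal I=\mathcal E'\setminus\mathcal E,\qquad\Delta=w'-w,$$

and write $\|x\|_K^2=x^\top Kx$.

The definitions give $\mathbf 1^\top\Delta=\mathbf 1^\top z=0$. Both $v$ and $y-\hat y$ vanish on $\mathcal E$, and $v'$ vanishes on $\mathcal E'$. Also

$$K\Delta=v'-v+e\mathbf 1,\qquad e=\|w'\|_K^2-\|w\|_K^2 .$$

These facts imply

$$
\Delta^\top y=\Delta_{\mathcal I}^\top(y-\hat y)_{\mathcal I}+z_{\mathcal D}^\top v'_{\mathcal D},\qquad
\|\Delta\|_K^2=-\Delta_{\mathcal I}^\top v_{\mathcal I}-w_{\mathcal D}^\top v'_{\mathcal D}. \tag{9}
$$

The vector $w$ minimizes $\|\cdot\|_K$ among vectors supported on $\mathcal E$ with sum one. Comparison with uniform weights gives $\|w\|_K^2\le\chi/a$, and likewise for $w'$. Hence $|e|\le2\sqrt{\chi/a}\,\|\Delta\|_K$. Since $|\mathcal D|\le a$,

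$$
\|v'_{\mathcal D}\|\le\|K\Delta\|+\sqrt a\,|e|\le3\sqrt\chi\,\|\Delta\|_K,\qquad
\|\Delta_{\mathcal I}\|\le\|\Delta\|_K .
$$

The second identity in (9) now gives $\|\Delta\|_K\le\|v_{\mathcal I}\|+3\sqrt\chi\|w_{\mathcal D}\|$. The first then gives

$$
|\Delta^\top y|\le\big(\|v_{\mathcal I}\|+3\sqrt\chi\|w_{\mathcal D}\|\big)\big(\|(y-\hat y)_{\mathcal I}\|+3\sqrt\chi\|z_{\mathcal D}\|\big).
$$

To finish, use $|y_i-\hat y_i|\le B+|\hat y_i|$ and

$$(x_1+x_2)(x_3+x_4)\le nB(x_1^2+x_2^2)+\frac{x_3^2+x_4^2}{nB}.\qquad∎$$

### C.4 Proof of Theorem 7

*Part (a).* By Proposition 6, $|g(\mathcal A')-g(\mathcal A)|$ is at most the sum, over units whose labels differ, of the total scores appearing in $\Xi$. That sum is at most $\Xi(\mathcal A)+R\operatorname{dist}(\mathcal A,\mathcal A')$. So $\pm g+\Xi$ is an $R$-envelope of $\pm g$. Since $\mathbb Eg=\tau$, Theorem 3(a) applies.

*Part (b).* Constants $C$ may change between lines. We first prove that, for $C_0$ large enough,

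$$
\mathbb E\exp\frac{n\,\Xi}{CB}\le C,\qquad
\mathbb E\exp\frac{n(g-\tau)^2}{CB^2}\le C, \tag{10}
$$

where the expectations are over both $K$ and $\mathcal A$.

**Step 1: Spherical vectors.** Call a random vector $\xi\in\mathbb R^n$ *flat* if

$$
\mathbb E\exp\Big\{C^{-1}\sum_i(\xi_i^2-C\log n)_+\Big\}\le C .
$$

Let $\Gamma$ be a standard Gaussian vector. Any constant multiple of $\Gamma$ is flat, because for large $C$ each of the $n$ independent factors has mean at most $1+2/n$. Flatness is preserved by adding a vector with uniformly bounded entries. By convexity, it is also preserved by averaging vectors that are flat with a common constant.

Suppose $\xi$ is spherically symmetric in a fixed subspace of dimension at least $n/C$, with $\|\xi\|\le C\sqrt n$. Let $\Theta$ be the direction of the projection of $\Gamma$ on that subspace. Then $\mathbb E[\Gamma\mid\Theta]=t\Theta$ for some $t\ge\sqrt n/C$. For convex $f$, the map $s\mapsto\mathbb Ef(s\Theta)$ is even and convex, hence nondecreasing for $s\ge0$. Jensen's inequality gives

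$$
\mathbb Ef(\xi)\le\mathbb Ef(C\Gamma). \tag{11}
$$

In particular, $\xi$ is flat.

**Step 2: The scores.** Fix one arm and its retained set $\mathcal E$, of size $a$. Both $a$ and $n-a$ are at least $n/C$. Let $\tilde y$ be the centered version of $y_{\mathcal E}$. We have $\|w\|_K^2\le\chi/a$ and $\|z\|^2\le z^\top Kz=z_{\mathcal E}^\top\tilde y$. It follows that $\|w\|\le C/\sqrt n$, that $|\hat\mu|\le CB$, and that $\|z\|\le\|\tilde y\|$. Hence each of

$$
nw_{\mathcal E},\qquad z_{\mathcal E}/B,\qquad nv_{\mathcal E^c},\qquad\hat y_{\mathcal E^c}/B
$$

has norm at most $C\sqrt n$.

By invariance of $K$, the law of $w_{\mathcal E}$ is invariant under orthogonal maps of $\mathbb R^{\mathcal E}$ that fix $\mathbf 1$. The same holds in $\mathbb R^{\mathcal E^c}$ for the last two vectors. Each of these three vectors is therefore a constant vector with bounded entries plus a spherical vector.

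The law of $z_{\mathcal E}$ is invariant under orthogonal maps fixing both $\mathbf 1$ and $\tilde y$. Its projection on their span is $t\tilde y$ with $|t|\le1$, whose entries are at most $2B$ in absolute value. So all four vectors, extended by zero, are flat uniformly in $\mathcal E$.

Averaging over $\mathcal E$ shows that $nb^{(\alpha)}$ is flat too. The total score of unit $i$ is at most $(CB/n)\big(1+\sum_\xi\xi_i^2\big)$, where $\xi$ ranges over these ten vectors, five for each arm. Hölder's inequality gives the first bound in (10).

**Step 3: The estimator.** For one arm, let $\bar y$ and $\bar y_{\mathcal E}$ be the population and subsample means. Then

$$
\hat\mu-\bar y=(\bar y_{\mathcal E}-\bar y)+(w-\mathbf 1_{\mathcal E}/a)^\top y .
$$

Both terms have sub-Gaussian norm at most $CB/\sqrt n$, by Hoeffding's inequality and (11) respectively. By Jensen's inequality, so does $b^\top y=\mathbb E[\hat\mu-\bar y\mid K]$.

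The remaining part of the bias correction is

$$\frac na\sum_i\Big(\mathbb I\{i\in\mathcal E\}-\frac an\Big)b_iy_i .$$

Split this sum according to the sign of $b_iy_i$. Negative association of the inclusion indicators and Hoeffding's lemma bound its sub-Gaussian norm by $CB\|b\|\le CB/\sqrt n$. This proves the second bound in (10).

**Step 4: The width.** By Markov's inequality, for a set of $K$ of probability at least $1-\eta$, both expectations in (10), taken conditionally on $K$, are at most $2C/\eta$. For such $K$ and all $x\ge1$,

$$
\mathcal C(\Xi;x)\le\frac{CBx}n,\qquad
\mathcal C\big(\pm(g-\tau);x\big)\le CB\sqrt{\frac xn}.
$$

Take $x=2L_n/\varrho$. Subadditivity gives

$$
\mathcal C\big(\pm(g-\tau)+\Xi;\,x\big)\le\mathcal C\big(\pm(g-\tau);x\big)+\frac{CBL_n}n,
$$

which is at most $nR$ for large $n$. Theorem 3(b) completes the proof. ∎
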